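# ON MONOTONE SOLUTIONS OF NONLINEAR COMPLEMENTARITY PROBLEMS WITHOUT POSITIVE PRINCIPAL MINORS

Claude

*Autonomous unpublished manuscript*

The complementarity problems with mappings $f(z)+q+tp$, $t\geqq0$, are studied, where $q\geqq0$, $f(0)=0$, and $f$ is continuous on the orthant and pointwise Lipschitz on each of its open faces. A necessary and sufficient condition is given for the solution to be unique whenever it exists, and non-decreasing in $t$, for every $p$. Megiddo's theorems on strong and uniform monotonicity are thereby freed from continuous differentiability and from positivity of the principal minors. Problems with several solutions are also treated, under two assumptions on the start of the path. With no restriction on the signs of the minors, one adjugate inequality is shown to hold if and only if, for almost every $p$, the solutions are totally ordered apart from a set of length zero.

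*Key words*: Nonlinear Complementarity, Strong Monotonicity, Uniform Monotonicity, Adjugate Matrix, Topological Degree.

## 1. Introduction

We are concerned with the following two problems.

**Problem 1.1** (CP($h$)). *For a continuous $h:\mathbf R^n_+\to\mathbf R^n$, determine the vectors $z\geqq0$ with $h(z)\geqq0$ and $z\cdot h(z)=0$.*

**Problem 1.2.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous, $f(0)=0$, $q\geqq0$ and $h=f+q$. Decide whether, for every $p\in\mathbf R^n$,*

$$z\text{ solves CP}(h+tp),\quad z'\text{ solves CP}(h+t'p),\quad 0\leqq t\leqq t'\quad\Longrightarrow\quad z\leqq z'. \tag{1.1}$$

This property of $(f,q)$ will be called *strong monotonicity*. It includes uniqueness, as the case $t=t'$ shows. *Uniform monotonicity* of $f$ means strong monotonicity for all $q\geqq0$. The letters $f,q,h$ keep this meaning throughout.

The question goes back to Maier [14], for whom a decreasing coordinate meant local unloading in an elastoplastic structure. Cottle [3] answered it for linear $f$ with positive principal minors, and also studied positive semi-definite matrices. Other classes of matrices were treated by Megiddo [15] and Danao [4]. Kaneko [10] examined Cottle's theorem on uniform monotonicity in further settings, one of them nonlinear. Pang and Chandrasekaran [19] used Cottle's inequality to bound pivoting methods.

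For nonlinear $f$, the most general characterization we know is Megiddo's [16, Theorem 4.1]. Let $N=\{1,\dots,n\}$. For $S\subset N$, let $x^S$ be the corresponding subvector of $x$, and let $E_S$ be the *open face* of those $z\geqq0$ whose positive coordinates are exactly the ones in $S$. Let $J_S(z)$ be the Jacobian matrix of $f^S$ with respect to $z^S$. Megiddo assumes that $f$ is continuously differentiable and that all principal minors of its Jacobian matrix are positive at all points. He proves that, for every $p$, the solution is non-decreasing on each component of its domain if and only if

$$J_S^{-1}(z)\,h^S(z)\geqq0\quad\text{for all }S\text{ and all }z\text{ in the closure of }E_S. \tag{1.2}$$

His theorem on local continuation has since been absorbed into the theory of strong regularity [6, 13, 20], which does not concern order. Sufficient conditions for monotone dependence on parameters are given in [9].

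In this paper both of Megiddo's assumptions are removed. We call the continuous mapping $f$ *admissible* if

$$\limsup_{z'\to z,\ z'\in E_S}\frac{|f(z')-f(z)|}{|z'-z|}<\infty\qquad(\emptyset\ne S\subset N,\ z\in E_S).$$

This holds if the restriction of $f$ to each open face is differentiable or locally Lipschitz. By Stepanov's theorem [7, 3.1.9], the restriction of an admissible $f$ to $E_S$ is differentiable almost everywhere (a.e.) in $E_S$. At such points put

$$\delta_S(z)=\det J_S(z),\qquad w_S(z)=\operatorname{adj}J_S(z)\;h^S(z),$$

where the adjugate of a $(1\times1)$-matrix is $1$. In the following conditions, $S$ ranges over the non-empty subsets of $N$.

- **(W)** $w_S\geqq0$ a.e. in $E_S$.
- **(D)** $\delta_S\geqq0$ a.e. in $E_S$.
- **(L)** $f^S$ is not constant on any continuum in $E_S$. (A continuum is a compact connected set with more than one point.)
- **(O)** In some neighbourhood of the origin, no $z\in E_S$ has $h^S(z)<0$.
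- **(U)** The origin is the only solution of CP($h$).

Strict vector inequalities are coordinatewise. Thus (O) is automatic when $q>0$.

In Section 4 we prove that, for admissible $f$, *strong monotonicity is equivalent to* (W), (D), (L) *and* (O) *together*. Each minor is restricted on its own face only, and may vanish there. Uniqueness becomes a conclusion, and the domain of the solution is shown to be an interval. Uniform monotonicity is characterized as well.

Section 3 provides the basis for this and goes further. For admissible $f$ satisfying (O) and (U), *condition* (W) *alone* is equivalent to the solutions $z$ being totally ordered, for almost every $p$ and apart from a set of length zero. The minors may here be negative, so that $t$ can decrease along the path, as it does for softening materials. The exceptional set of length zero can be dispensed with for $C^2$ mappings, but not for $C^1$ mappings.

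Several tools are borrowed. The mapping $F$ below is that of Megiddo and Kojima [17]. The adjugate form of the Newton direction appears in Branin [2]. Counting solutions by degree is familiar in complementarity theory [12], and Ball [1] used it to derive almost-everywhere injectivity from the sign of a Jacobian. Our device is to apply such a count to the intersections of the solution set with *all* hyperplanes having a positive normal.

## 2. Preliminaries

From now on $f$ is admissible. Let $e=(1,\dots,1)$, $x^+=\max(x,0)$ and $x^-=x-x^+$. *Length* means one-dimensional Hausdorff measure, and a *chain* is a set totally ordered by $\leqq$. Define

$$\Gamma_p=\{(z,t):t\geqq0,\ z\text{ solves CP}(h+tp)\},\qquad Z_p=\{z:(z,t)\in\Gamma_p\text{ for some }t\},$$

$$F(x)=h(x^+)+x^-,\qquad G(x,t)=F(x)/t\qquad(x\in\mathbf R^n,\ t>0).$$

A vector $z$ solves CP($h+tp$) if and only if $z=x^+$ for some $x$ with $F(x)=-tp$, and then $x=z-h(z)-tp$. Hence $G^{-1}(-p)$ corresponds one-to-one to the part of $\Gamma_p$ with $t>0$. For a vector $a>0$, a number $b\geqq0$ and an integer $m\geqq1$, let

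$$\Phi(x,t)=\bigl(G(x,t),\ a\cdot x^++bt^m\bigr). \tag{2.1}$$

A point $x$, or $(x,t)$, is *ordinary* if $x$ has no zero coordinate and $f|E_S$ is differentiable at $z=x^+$, where $S=\{i:x_i>0\}$. For $S=\emptyset$ the second requirement is void, and we put $\delta_\emptyset=1$, $w_\emptyset=0$. Almost every point is ordinary.

At an ordinary point $F^S(x)=h^S(z)$, and the columns of $DF$ outside $S$ are the corresponding unit vectors. Expanding along these columns, and using the formula for a bordered determinant, we get

$$\det DF=\delta_S(z),\qquad \det D\Phi=t^{-n-1}\bigl[mbt^m\delta_S(z)+a^S\cdot w_S(z)\bigr]. \tag{2.2}$$

Up to sign, $\delta_S$ and the entries of $w_S$ are the maximal minors of the matrix $[J_S,h^S]$. Hence $DG$ has rank $n$ at an ordinary point if and only if $(w_S,\delta_S)\ne0$. Let $C$ be the set of points $(x,t)$ which are not ordinary or at which this rank is less than $n$.

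Let $\Psi$ stand for either $F$ or $\Phi$. A value of $\Psi$ is *good* if all its preimages are ordinary and have non-zero Jacobian. A value with no preimage counts as good.

**Lemma 2.1.** (i) *$\Psi$ maps null sets to null sets, and almost every value of $\Psi$ is good.*

(ii) *For almost every $p$, the set $C\cap G^{-1}(-p)$ has length zero.*

(iii) *If $f$ is $C^2$ on each open face, then for almost every $p$ the set $G^{-1}(-p)\setminus C$ is dense in $G^{-1}(-p)$.*

**Proof.** Let $A_k$ consist of the $z\in E_S$ such that $|f(z')-f(z)|\leqq k|z'-z|$ whenever $z'\in E_S$ and $|z'-z|<1/k$. These sets are closed in $E_S$ and cover it. Splitting $A_k$ into compact sets of diameter less than $1/k$, we cover the orthant by countably many compact sets on which $f$ is Lipschitz. The domains of $F$, $G$ and $\Phi$ therefore have such covers too.

On each piece the mapping agrees with a globally Lipschitz mapping, and their derivatives agree a.e. on the piece. Thus (i) follows from the area formula and (ii) from the coarea formula [7, 3.2.3, 3.2.11].

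For (iii), consider on the open set $\{x^S>0,\ t>0\}$ the $C^2$ mapping

$$G_S(x,t)=\bigl[h(x^S,0)+(0,x^{N\setminus S})\bigr]/t.$$

It equals $G$ where $x^{N\setminus S}\leqq0$. By Sard's theorem, almost every $-p$ is a regular value of every $G_S$, and of all restrictions of $G_S$ obtained by setting some coordinates outside $S$ equal to zero. Fix such a $p$, and let $G(x,t)=-p$ and $x^+\in E_S$.

For reasons of dimension, $x$ has at most one zero coordinate. If it has none, then $(x,t)\notin C$. If $x_j=0$, the implicit function theorem solves $G_S=-p$ for the other variables in terms of $x_j$. Small negative values of $x_j$ give points of $G^{-1}(-p)\setminus C$ tending to $(x,t)$. ∎

We use the following properties of the Brouwer degree [5, Chapter 1]. The degree of $\Psi$ on an open set $U$ at a value $v$ is defined when $U\cap\Psi^{-1}(v)$ is compact. It is unchanged by deformations of $\Psi$ and $v$ during which the preimages stay in a compact subset of $U$. At a good value it is the sum of the signs of the Jacobians at the preimages. Finally, a homotopy to the linearization gives:

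(∗) *If $\xi$ is ordinary with non-zero Jacobian and $B$ is a sufficiently small ball about $\xi$, then the degree on $B$ equals the sign of that Jacobian at all values near $\Psi(\xi)$. In particular, these values are attained in $B$.*

**Lemma 2.2.** *If* (W) *or* (D) *holds, then the respective inequality holds at every point of differentiability of $f|E_S$.*

**Proof.** Take $\Psi=F$ for (D), and $\Psi=\Phi$ with $b=0$ for (W). By (2.2), the ordinary points with negative Jacobian form a null set. If this set contained a point $\xi$, then by (∗) its image would contain all good values near $\Psi(\xi)$. This contradicts Lemma 2.1(i). So $\delta_S\geqq0$, respectively $a^S\cdot w_S\geqq0$, at all points of differentiability, and $a>0$ is arbitrary. ∎

## 3. Existence of monotone paths of solutions

We first compute the degree of $\Phi$ on its whole domain. Let $R$ be the infimum of $a\cdot z$ over the non-zero solutions of CP($h$), so that $R=\infty$ under (U). The case of finite $R$ is needed in Section 4.

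**Lemma 3.1.** *Assume* (O), *and let $0<s<R$. The degree of $\Phi$ at $(-p,s)$ is defined and equals $1$ if $b>0$ or $p\ngeqq0$. It is defined and equals $0$ if $b=0$ and $p>0$.*

**Proof.** (a) Let $(p,s,b)$ range over a compact set on which $0<s<R$, and on which one of the following holds throughout: $b>0$; or $p\ngeqq0$; or $b=0$ and $p>0$. We claim that the solutions of $\Phi(x,t)=(-p,s)$ form a compact set.

The vector $z=x^+$ is bounded because $a\cdot z\leqq s$. So is $t$:

- in the first case, $bt^m\leqq s$;
- in the second, $t|p_j|\leqq h_j(z)$ whenever $p_j<0$;
- in the third, $z\ne0$, and $tp_i=-h_i(z)$ whenever $z_i>0$.

If $t$ tended to $0$ along a sequence of solutions, a limit point of the $z$'s would solve CP($h$) and satisfy $0<a\cdot z<R$. This is impossible. Since $x=z-h(z)-tp$, the claim follows.

(b) Let $p>0$ and let $s$ be small. A preimage with $z\in E_S$, $S\ne\emptyset$, would have $h^S(z)=-tp^S<0$, which (O) excludes. So for $b=0$ there is no preimage. For $b>0$ the only one is given by $t=(s/b)^{1/m}$ and $x=-q-tp<0$. It is ordinary, and its Jacobian is positive by (2.2).

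By (a), the degree is therefore $1$ on $\mathbf R^n\times(0,R)$ when $b>0$, and $0$ on $\{p>0\}\times(0,R)$ when $b=0$. For $b=0$ and $p\ngeqq0$, deform $b$ from $0$ to $1$ and use (a) again. ∎

**Lemma 3.2.** *Assume* (O) *and* (W), *and also* (D) *if $b>0$. Let $0<s<R$.*

(i) *If $(-p,s)$ is good, and $b>0$ or $p\ngeqq0$, then it has exactly one preimage under $\Phi$.*

(ii) *Whatever $p$ is, $(-p,s)$ has at most one ordinary preimage with positive Jacobian. If $b=0$ and $p>0$, it has none.*

**Proof.** By Lemma 2.2 and (2.2), no ordinary point has negative Jacobian. At a good value covered by Lemma 3.1, the degree is thus the number of preimages. This gives (i). If (ii) failed, then by (∗) all nearby values would have at least two preimages, respectively at least one. Among them are good values in which $p$ has no zero coordinate, and these are covered by Lemma 3.1. This is a contradiction. ∎

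For the rest of this section $m=1$, and two cases are treated together.

*Case* I: $u=x^+$, $\Lambda_p=Z_p$, $b=0$, $c=a$.

*Case* II: $u=(x^+,t)$, $\Lambda_p=\Gamma_p$, $b>0$, $c=(a,b)$.

In both cases $\Phi=\Phi_c=(G,c\cdot u)$ with an arbitrary $c>0$. Under (U),

$$\Lambda_p=\{0\}\cup u\bigl(G^{-1}(-p)\bigr). \tag{3.1}$$

An ordinary point is *regular* if $w_S\ne0$ in Case I, and if $(w_S,\delta_S)\ne0$ in Case II. At a regular point $u\ne0$.

**Lemma 3.3.** *Assume* (O), (U), (W), *and in Case* II *also* (D). *For every $p$, the values of $u$ at the regular points of $G^{-1}(-p)$ form a chain. In Case* I *there are no such points if $p>0$.*

**Proof.** By Lemma 2.2 and (2.2), a regular point has $\det D\Phi_c>0$ for every $c>0$. If two of the values $u,u'$ were incomparable, $u-u'$ would have coordinates of both signs. Some $c>0$ would then satisfy $c\cdot u=c\cdot u'>0$, contrary to Lemma 3.2(ii). The last assertion also follows from Lemma 3.2(ii). ∎

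An *ascending curve* is the image of a non-decreasing mapping $\gamma$ of $[0,\infty)$ into a non-negative orthant such that $e\cdot\gamma(s)=s$. Such a mapping is an isometry for the $\ell_1$-norm. The curve is a closed, unbounded chain starting at the origin.

**Theorem 3.4.** *Let $f$ be admissible and assume* (O), (U) *and* (W).

(i) *For every $p\ngeqq0$, the set $Z_p$ contains an ascending curve. For almost every such $p$, the rest of $Z_p$ has length zero. For almost every $p\geqq0$, the whole of $Z_p$ has length zero.*

(ii) *If* (D) *also holds, then for every $p$ the set $\Gamma_p$ contains an ascending curve. For almost every $p$, the rest of $\Gamma_p$ has length zero.*

(iii) *If $f$ is $C^2$ on each open face, then for almost every $p$ the remainders in* (i) *and* (ii) *are empty, and $Z_p=\{0\}$ for almost every $p\geqq0$.*

**Proof.** Part (i) is Case I and part (ii) is Case II. Take $c=e$. Let $\Pi=\{p:p\ngeqq0\}$ in Case I and $\Pi=\mathbf R^n$ in Case II. The set $\{(p,u):u\in\Lambda_p\}$ is relatively closed over $\Pi$. In Case I this follows from the bound $t|p_j|\leqq h_j(z)$, valid when $p_j<0$.

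(a) By Fubini's theorem, for almost every $p\in\Pi$ the value $(-p,s)$ is good for almost every $s>0$. By Lemma 3.2(i) it then has exactly one preimage, and this preimage is regular. Let $\gamma_p(s)$ be the value of $u$ there. By Lemma 3.3, $\gamma_p$ is non-decreasing. Since $e\cdot\gamma_p(s)=s$, it is an $\ell_1$-isometry, and it extends by continuity to an ascending curve in $\Lambda_p$.

Any other $p\in\Pi$ is a limit of such vectors. The Arzelà–Ascoli theorem and the closedness noted above give an ascending curve in $\Lambda_p$ for it too.

(b) Let $p$ have no zero coordinate. We claim that every point of $G^{-1}(-p)\setminus C$ is regular or has $u=0$. In Case II this is the rank criterion of Section 2. In Case I, suppose that $S\ne\emptyset$ and $w_S=0$. Then $\delta_Sh^S=J_Sw_S=0$, while $h^S=-tp^S\ne0$. Hence $\delta_S=0$, and the point lies in $C$.

(c) Let $p$ also belong to the set of full measure in (a). By Lemma 3.3 and continuity, the value $u$ at any regular point of $G^{-1}(-p)$ is comparable with $\gamma_p(e\cdot u)$. The two vectors have the same coordinate sum, so they are equal. By (b), $u$ therefore maps $G^{-1}(-p)\setminus C$ into the curve. In Case I with $p>0$, it maps this set into $\{0\}$, by (b) and Lemma 3.3.

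Since $u$ is Lipschitz, the assertions about length follow from (3.1) and Lemma 2.1(ii). Since the curve and $\{0\}$ are closed, (iii) follows from Lemma 2.1(iii). ∎

The inequalities are also necessary.

**Theorem 3.5.** *Let $f$ be admissible and assume* (O) *and* (U).

(i) (W) *holds if and only if, for almost every $p$, $Z_p$ is the union of a chain and a set of length zero.*

(ii) (W) *and* (D) *hold if and only if, for almost every $p$, $\Gamma_p$ is the union of a chain and a set of length zero.*

*If $f$ is $C^2$ on each open face, the sets of length zero may be omitted from both statements.*

**Proof.** Sufficiency is contained in Theorem 3.4. For necessity, work in Case I or II respectively, and fix $c>0$.

Let $p$ have no zero coordinate, and let $\Lambda_p$ be a union of the stated kind. For almost every $s>0$, the hyperplane $c\cdot u=s$ misses the set of length zero, and it meets the chain at most once. A non-zero $u$ comes from at most one point of $G^{-1}(-p)$; in Case I this is because $t=-h_i(z)/p_i$ when $z_i>0$.

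The set of values of $\Phi_c$ with two or more preimages is $\sigma$-compact, hence measurable. By Fubini's theorem, almost every value $(-p,s)$ with $s>0$ has at most one preimage.

Suppose that $\det D\Phi_c<0$ at an ordinary point $\xi$. Then $u\ne0$ at $\xi$, by (2.2). Choose a value near $\Phi_c(\xi)$ which has at most one preimage and is covered by Lemma 3.1. By (∗), the degree of $\Phi_c$ at this value is $-1$, contrary to that lemma.

Thus the bracket in (2.2) is non-negative at all ordinary points, for every $c>0$. Letting $c$ tend to the unit vectors gives (W), and in Case II also (D). ∎

**Remark 3.6.** Conditions (O) and (U) hold if every non-zero $z\geqq0$ has $z_ih_i(z)>0$ for some $i$. This is so when $f$ is a monotone operator and $q>0$, and (D) is then automatic. Theorem 3.5 thus covers, for $q>0$, the nonlinear counterpart of the positive semi-definite case, which [16] leaves aside.

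**Remark 3.7.** For linear $f$ we have $w_S=\delta_Sz^S+\operatorname{adj}J_S\,q^S$, so (W) implies (D). For nonlinear $f$ it does not. Let $n=2$ and

$$h(z)=z+\varphi(\sigma)e,\qquad \sigma=z_1+z_2,\qquad \varphi(\sigma)=2/(1+\sigma).$$

Since $h>0$, (O) and (U) hold, and so does (W) on the axes. In the interior, the entries of $w_N$ are $z_i+\varphi+\varphi'(z_i-z_j)$, $j\ne i$. They are positive because $\sigma|\varphi'|<\varphi$. Hence $Z_p$ is an ascending curve for almost every $p\ngeqq0$. Yet the principal minors at the origin are $-1$, $-1$ and $-3$.

**Remark 3.8.** Neither of the exceptions in Theorem 3.5 can be removed in general. For $h(z)=(1+z_1+z_2)e$, the conditions (O), (U), (W), (D) all hold, but $Z_{-e}=\mathbf R^2_+$. So "almost every $p$" cannot become "every $p$".

Next, Kaufman [11] constructed a $C^1$ mapping $K$ of $[0,1]^3$ onto $[0,1]^2$ whose derivative has rank at most one everywhere. Let $\chi:\mathbf R^3\to[0,1]^3$ be smooth, onto, and zero outside a compact subset of $E_N$. Put

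$$v(z)=\bigl(1,\ (1,1)+K(\chi(z))\bigr),\qquad h(z)=(1+e\cdot z)\,v(z).$$

Since $h>0$, (O) and (U) hold. On the axes, $\delta_S$ and $w_S$ are positive. For $|S|\geqq2$ the matrix $[J_S,h^S]$ has rank less than $|S|$, so $\delta_S$ and $w_S$ vanish. Thus (W) and (D) hold.

Let $p=-\lambda(1,\eta)$ with $\lambda>0$ and $\eta\in(1,2)^2$. Then $Z_p$ contains a point $z>0$ with $v(z)=(1,\eta)$. It also contains the whole $i$-th axis, where $i$ minimizes $q_i/|p_i|$. So $Z_p$ is not a chain for an open set of $p$, and $C^2$ cannot be replaced by $C^1$.

## 4. On the characterization of strong and uniform monotonicity

We return to Problem 1.2, which concerns every $p$ and every solution. Condition (U) is no longer assumed.

We need a fact from dimension theory [8, Theorems IV 3 and VI 7]: if a continuous mapping of a closed ball of $\mathbf R^n$ into $\mathbf R^n$ is constant on no continuum, then its image has an interior point. Step (c) below follows the idea of Titus and Young [21].

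**Theorem 4.1.** *Let $f$ be admissible, $f(0)=0$ and $q\geqq0$. Then $(f,q)$ has the strong monotonicity property if and only if* (W), (D), (L) *and* (O) *hold.*

*In that case, for each $p$ there is $T\in(0,\infty]$ such that* CP($h+tp$), $t\geqq0$, *is solvable exactly when $t<T$. Its unique solution $z(t)$ is continuous and non-decreasing on $[0,T)$, and is unbounded if $T<\infty$.*

**Proof.** (a) *Necessity.* Uniqueness at $t=0$ is (U). Suppose that $h^S$ has a constant value $y^S$ on a continuum in $E_S$. Take $p^S=-y^S$ and the other coordinates of $p$ large. Every point of the continuum then solves CP($h+p$), contrary to uniqueness. This proves (L).

Similarly, if $z\in E_S$ and $h^S(z)<0$, then both $z$ and $0$ solve CP($h+p$) for a suitable $p>0$. This proves (O). Every $\Gamma_p$ is a chain by (1.1), so Theorem 3.5(ii) gives (W) and (D).

In the remaining steps the four conditions are assumed.

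(b) *$F$ is constant on no continuum.* Suppose that $F=y$ on a continuum. The mapping $x\mapsto x^+$ is injective on $F^{-1}(y)$, so it carries this continuum to a continuum $Y$. Choose $z\in Y$ with the largest number of positive coordinates, say $z\in E_S$. Then $S\ne\emptyset$, and all points of $Y$ near $z$ lie in $E_S$. Every neighbourhood of a point of a continuum contains a subcontinuum. Hence $h^S=y^S$ on a continuum in $E_S$, contrary to (L).

(c) *$F$ is open, and the points of each fibre are isolated.* Let $F(x)=y$. By (b), compact subsets of $F^{-1}(y)$ are totally disconnected. So $x$ has arbitrarily small bounded open neighbourhoods $U$ with $y\notin F(\partial U)$. Let $B$ be an open ball about $y$ missing $F(\partial U)$.

The degree of $F$ on $U$ has a constant value $d$ on $B$. By Lemma 2.2, each good value in $B$ has exactly $d$ preimages in $U$. The image of the non-empty open set $U\cap F^{-1}(B)$ has an interior point, by (b) and the fact quoted above. It therefore contains a good value. Thus $d\geqq1$ and $B\subset F(U)$, which proves that $F$ is open.

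If $y$ has $k$ preimages in $U$, then by openness all nearby values have at least $k$. Hence $k\leqq d$.

(d) *Condition* (U) *holds.* Suppose not, and take $a=e$. The solution set of CP($h$) is closed, and by (c) the origin is isolated in it. So $R$ is positive and finite, and $R=e\cdot(x^*)^+$ for some zero $x^*$ of $F$.

Let $U=\{x:e\cdot x^+<R/2\}$. The set $F(U)$ is open and contains $F(-q)=0$. Hence the open set

$$V=\{x:\ R/2<e\cdot x^+<R,\ \ 2F(x)\in F(U)\}$$

contains $\theta x^*$ for all $\theta<1$ close to $1$. Since $F(V)$ is open, it contains a vector $y$ such that $y$ and $2y$ are good values of $F$. Choose $x\in V$ and $\bar x\in U$ with $F(x)=y$ and $F(\bar x)=2y$. Put

$$\sigma=e\cdot x^+,\qquad\bar\sigma=e\cdot\bar x^+,\qquad b=\frac{\sigma-\bar\sigma}{2^m-1}>0,$$

with $m$ so large that $\sigma+b<R$. For these data, (2.1) gives

$$\Phi(x,1)=(y,\sigma+b)=\Phi(\bar x,2).$$

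Both points are ordinary. Both Jacobians are positive, by (2.2) and Lemma 2.2. This contradicts Lemma 3.2(ii).

(e) *The implication* (1.1) *holds.* For $t=0$ it follows from (U). Otherwise $z=x^+$ and $z'=(x')^+$, where $F(x)=y$ and $F(x')=\lambda y$ with $y=-tp$ and $\lambda=t'/t\geqq1$.

Suppose that $z_i>\kappa>z_i'$ for some $i$ and $\kappa$. The sets

$$W=F(\{\xi:\xi_i>\kappa\}),\qquad W'=F(\{\xi:\xi_i<\kappa\})$$

are open and contain $y$ and $\lambda y$, respectively. We can thus choose first $\mu>1$ near $\lambda$, and then $\eta$ near $y$, so that $\eta\in W$ and $\mu\eta\in W'$ are both good values of $F$.

This yields points $(\xi,1)$ and $(\xi',\mu)$ of $G^{-1}(\eta)$, regular in the sense of Case II, with $\xi_i>\kappa>\xi_i'$. Since $\kappa>0$ and $\mu>1$, the vectors $(\xi^+,1)$ and $((\xi')^+,\mu)$ are incomparable. This contradicts Lemma 3.3.

(f) *The domain.* By Theorem 3.4(ii), $\Gamma_p$ contains an ascending curve $(\zeta(s),\tau(s))$. By uniqueness, $\tau$ is strictly increasing, so it maps $[0,\infty)$ homeomorphically onto an interval $[0,T)$. On that interval $z(t)=\zeta(\tau^{-1}(t))$.

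If $T<\infty$, then $e\cdot\zeta(s)=s-\tau(s)\to\infty$. A solution for some $t\geqq T$ would bound $\zeta$ from above by (1.1), so none exists. ∎

**Remark 4.2.** Under the assumptions of [16, Theorem 4.1], (D) is immediate and (L) follows from the inverse function theorem. Also $f$ is then a $P$-function [18], so (O) holds by Remark 3.6. By continuity, (W) is equivalent to (1.2). We recover Megiddo's criterion, and learn that under it the domain of the solution has only one component.

The extension is proper even for polynomials. Let $n=2$, $\rho=1+(z_1-z_2)^2$, $f(z)=\rho z$ and $q=e$. On the axes $f_i=z_i+z_i^3$. In the interior, $J_Ne=\rho e$ and $J_Nz=(3\rho-2)z$, and

$$\delta_N=\rho(3\rho-2)>0,\qquad J_N^{-1}h=\frac{\rho}{3\rho-2}\,z+\frac1\rho\,e>0.$$

So strong monotonicity holds, although $\partial f_1/\partial z_1=-2$ at $z=(2,3)$.

**Remark 4.3.** None of the four conditions follows from the other three.

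- Only (W) fails for $f(z)=(z_1+2z_2,\ z_2)$ and $q=e$.
- Only (D) fails in the example of Remark 3.7, where each $h^S$ has finite fibres on $E_S$.
- Only (L) fails in the first example of Remark 3.8.
- Only (O) fails for $q=0$ and $f_1+\mathrm if_2=(z_1+\mathrm iz_2)^5$. Here $\delta_S>0$ on $E_S$ and $w_S=\delta_Sz^S/5$, whereas $f(\epsilon e)=-4\epsilon^5e$.

Nor can admissibility be weakened to continuity with differentiability a.e. Let $n=1$, $q=3$ and $f(z)=z-2\omega(z)$, where $\omega$ is the Cantor function, extended by $1$ for $z>1$. All four conditions hold. But $f(0)=f(2)$, so CP($h-3$) has two solutions.

The last theorem extends [16, Theorem 4.3]. No condition at the origin is required.

**Theorem 4.4.** *Let $f$ be admissible and $f(0)=0$. Then $f$ has the uniform monotonicity property if and only if* (D) *and* (L) *hold and, for every non-empty $S$,*

$$\operatorname{adj}J_S(z)\geqq0\quad\text{and}\quad\operatorname{adj}J_S(z)\,f^S(z)\geqq0\qquad\text{a.e. in }E_S. \tag{4.1}$$

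**Proof.** (a) Uniform monotonicity implies (D) and (L), and (W) for every $q\geqq0$. The choice $q=0$ gives the second inequality in (4.1). Taking for $q$ the positive integer multiples of the unit vectors gives the first.

(b) Conversely, (4.1) implies (W) for every $q\geqq0$. Since (O) holds for $q=e$, Theorem 4.1 shows that every problem CP($f+r$), $r\in\mathbf R^n$, has at most one solution. Step (a) in the proof of Theorem 4.1 derives (O) from this uniqueness alone. Hence (O) holds for every $q\geqq0$, and Theorem 4.1 applies to each of them. ∎

## References

[1] J.M. Ball, "Global invertibility of Sobolev functions and the interpenetration of matter", *Proceedings of the Royal Society of Edinburgh* 88A (1981) 315–328.

[2] F.H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations", *IBM Journal of Research and Development* 16 (1972) 504–522.

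[3] R.W. Cottle, "Monotone solutions of the parametric linear complementarity problem", *Mathematical Programming* 3 (1972) 210–224.

[4] R.A. Danao, "A note on the parametric linear complementarity problem", Discussion Paper 1996-07, School of Economics, University of the Philippines (1996).

[5] K. Deimling, *Nonlinear functional analysis* (Springer, Berlin, 1985).

[6] A.L. Dontchev and R.T. Rockafellar, "Characterizations of strong regularity for variational inequalities over polyhedral convex sets", *SIAM Journal on Optimization* 6 (1996) 1087–1105.

[7] H. Federer, *Geometric measure theory* (Springer, Berlin, 1969).

[8] W. Hurewicz and H. Wallman, *Dimension theory* (Princeton University Press, Princeton, NJ, 1941).

[9] V.V. Kalashnikov, N.I. Kalashnykova and F.J. Castillo-Pérez, "Solutions of parametric complementarity problems monotone with respect to parameters", *Journal of Global Optimization* 64 (2016) 703–719.

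[10] I. Kaneko, "Isotone solutions of parametric linear complementarity problems", *Mathematical Programming* 12 (1977) 48–59.

[11] R. Kaufman, "A singular map of a cube onto a square", *Journal of Differential Geometry* 14 (1979) 593–594.

[12] M. Kojima and R. Saigal, "On the number of solutions to a class of complementarity problems", *Mathematical Programming* 21 (1981) 190–203.

[13] J. Ma and D. Sun, "The Aubin property for generalized equations over $C^2$-cone reducible sets", arXiv:2509.14194.

[14] G. Maier, "Problem – on parametric linear complementarity problems", *SIAM Review* 14 (1972) 364–365.

[15] N. Megiddo, "On monotonicity in parametric linear complementarity problems", *Mathematical Programming* 12 (1977) 60–66.

[16] N. Megiddo, "On the parametric nonlinear complementarity problem", *Mathematical Programming Study* 7 (1978) 142–150.

[17] N. Megiddo and M. Kojima, "On the existence and uniqueness of solutions in nonlinear complementarity theory", *Mathematical Programming* 12 (1977) 110–130.

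[18] J.J. Moré and W.C. Rheinboldt, "On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings", *Linear Algebra and its Applications* 6 (1973) 45–68.

[19] J.-S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm", *Mathematical Programming Study* 25 (1985) 13–27.

[20] S.M. Robinson, "Strongly regular generalized equations", *Mathematics of Operations Research* 5 (1980) 43–62.

[21] C.J. Titus and G.S. Young, "The extension of interiority, with some applications", *Transactions of the American Mathematical Society* 103 (1962) 329–340.
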